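# The Smoothed Complexity of Mountain Climbing for Bilinear Knapsack Problems

Claude

*Autonomous unpublished manuscript*

## 1. Introduction

This paper determines, up to logarithmic factors in the exponent, how long alternate mountain climbing can run from its worst starting point when small Gaussian noise is added to the objective of the 0-1 bilinear knapsack problem:

$$(BK)\quad \begin{cases} \text{maximize} & \phi(x,y)=\sum_{i=1}^n c_ix_i+\sum_{j=1}^n d_jy_j+\sum_{i=1}^n\sum_{j=1}^n c_{ij}x_iy_j\\ \text{subject to} & x\in X_0=\{x\in\{0,1\}^n \mid \sum_i a_ix_i\le a_0\},\\ & y\in Y_0=\{y\in\{0,1\}^n \mid \sum_j b_jy_j\le b_0\}. \end{cases}$$

The weights and capacities are positive integers. Mountain climbing maximizes over $x$ and over $y$ in turn until neither helps. It is the first stage of Konno's cutting plane algorithms for BK [13] and for the continuous bilinear program BL [12], and it remains a common heuristic [9, 10, 18]. Konno proves that it stops [13, Theorem 1], by an argument which allows exponentially many iterations.

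Smoothed analysis [19] is the usual way to ask whether such behavior survives small changes in the data. An adversary fixes the constraints and a mean in $[-1,1]$ for each of $c_i,d_j,c_{ij}$. Every coefficient then receives independent normal noise of standard deviation $\sigma\le1$. As is customary for local search [1, 7, 8], one counts iterations from the starting point that is worst for the perturbed instance.

Earlier results suggest a polynomial answer. A single knapsack problem has polynomial smoothed complexity [4]. The single-flip method for maximum cut is smoothed quasi-polynomial on all graphs [7, 8], and polynomial when all quadratic coefficients are perturbed [1]. The proofs for maximum cut take a union bound over sequences of moves, with $n$ choices for each move, whereas a move of mountain climbing has up to $2^n$ outcomes. The closest negative result is due to Michel and Scott [14]. They obtain a smoothed lower bound $2^{\Omega(\sqrt n)}$ for the three-flip method, perturbing only the edges of a specially built graph. For mountain climbing on BK we know of no earlier subexponential upper bound or superpolynomial lower bound in the smoothed model.

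We prove both.

(i) For arbitrary feasible sets $X,Y\subset\{0,1\}^n$, the expected number of iterations from the worst starting point is at most $\sigma^{-1}2^{O(n^{1/3}\log n)}$ (Theorem 8).

(ii) There are problems BK with weights at most $n^6$ such that, for each $0<\sigma\le n^{-8}$, with probability $1-o(1)$ some starting point requires $2^{\Omega((n/\log n)^{1/3})}$ iterations (Theorem 12).

Thus for $\sigma=n^{-c}$, with $c\ge8$ fixed, the smoothed number of iterations is

$$2^{\,n^{1/3+o(1)}}.$$

The upper bound also covers Konno's search for a local star maximum, with a fixed scanning rule, and steepest ascent over arbitrary neighborhoods for a fully perturbed quadratic 0-1 function. The lower bound also holds for BL.

The exponent has an informal explanation. A run of $2^p$ tiny improvements forces about $p^2$ independent linear forms in the coefficients to vanish to about $p$ binary digits. The starting point has only $O(n)$ bits with which to arrange this, so $p^3$ is about $n$. The difficulty in the upper bound is that each move chooses among exponentially many points and may acquire further information.

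Section 2 describes the procedures. Section 3 produces the linear forms, and Section 4 bounds the information that a run can acquire. Section 5 constructs the long runs. Three probability estimates are proved in the appendix. Logarithms are to base 2, and $n$ is assumed to be sufficiently large.

## 2. Mountain Climbing as an Ascent Scheme

Let $X,Y\subset\{0,1\}^n$ be nonempty sets, fixed before the perturbation. Put $N=n^2+2n$, and let $\gamma\in R^N$ be the vector of coefficients. For a *pair* $w=(x,y)$ of 0-1 vectors,

$$\phi(w)=\gamma\cdot v(w),\qquad v(w)=\big((x_i),(y_j),(x_iy_j)\big)\in\{0,1\}^N. \tag{2.1}$$

With probability one, different pairs have different values, and we assume this throughout. Let ${}^ix$ denote $x$ with its $i$-th component complemented. The following procedures are those of [13].

**Procedure AMC$(X,Y;y^0)$**

Step 0. Put $y=y^0$.

Step 1. Let $x$ maximize $\phi(\cdot,y)$ over $X$. Then let $y$ maximize $\phi(x,\cdot)$ over $Y$.

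Step 2. If Step 1 was executed for the first time, or if it raised $\phi$, repeat it. Otherwise stop.

**Procedure SGO$(X,Y;y^0)$**

Step 1. Run AMC from $y^0$, obtaining $(x,y)$.

Step 2. For each $i$ with ${}^ix\in X$, in increasing order, let $\tilde y$ maximize $\phi({}^ix,\cdot)$ over $Y$. As soon as $\phi({}^ix,\tilde y)>\phi(x,y)$, move to that pair, put $y^0=\tilde y$ and return to Step 1. If this never happens, stop.

In [13] the choice of an improving $i$ and $\tilde y$ is left open. Our upper bound for SGO concerns the rule just stated.

**Definition.** An *ascent scheme* assigns to every pair $w$ a list $S_1(w),\dots,S_{n+2}(w)$ of sets of pairs, independent of $\gamma$. The *successor* of $w$ is the best pair in the first of these sets that contains a pair better than $w$. A *run* is a sequence $w_0,w_1,\dots$ in which each pair is the successor of the preceding one. The *gain* of a move is the increase in $\phi$. A run is *proper* if no $x$ and no $y$ occurs in it more than twice.

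**Lemma 1.** The pairs visited by AMC, or by SGO, form a proper run of a scheme that depends only on $X$ and $Y$. The procedures solve $O(n)$ subproblems for each pair visited.

Proof: Take $S_1=X\times\{y\}$ and $S_2=\{x\}\times Y$. For SGO, also take $S_{2+i}=\{{}^ix\}\times Y$ when ${}^ix\in X$. Let all other sets be empty.

If a visited pair contains $y$, then it or its successor maximizes $\phi(\cdot,y)$, after which $y$ cannot recur. Every visited pair $(x,y)$ is optimal in at least one of its two blocks. Hence it or its successor maximizes $\phi(x,\cdot)$, after which $x$ cannot recur. The count of subproblems is read off from the procedures. ||

We fix

$$p=\lceil 20\,n^{1/3}\log n\rceil . \tag{2.2}$$

We shall use the fact that an affine subspace of dimension $K$ contains at most $2^K$ points with 0-1 components.

## 3. Linear Forms Spanned by a Long Run

This section is deterministic. For a set $\Omega$ of times in a run, let $U(\Omega)$ be the space of real functions on $\Omega$ spanned by $1$ and the components of $x$. Define $V(\Omega)$ from $y$ in the same way. The product of two spaces of functions is the span of the pointwise products of their elements.

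The first lemma is a weak form of a bound in [5].

**Lemma 2.** If $y$ takes more than $4^\mu$ values on $\Omega$, then $\dim V(\Omega)^h\ge\binom{\mu}{h}$.

Proof: Choose a random affine map $GF(2)^n\to GF(2)^\mu$. Its values at distinct points are uniform and pairwise independent. By Chebyshev's inequality, a given point of $GF(2)^\mu$ is missed by the values of $y$ with probability less than $2^{-\mu}$. Hence some affine map misses none.

The products of $h$ distinct components of this map are polynomials of degree at most $h$ in $y$, and they are linearly independent on $\Omega$. So the 0-1 matrix of values of the monomials of degree at most $h$ has rank at least $\binom\mu h$ over $GF(2)$. Its real rank is no smaller. ||

The next lemma is Petridis's form of Plünnecke's inequality [16], with dimension in place of cardinality. Such linear analogues appear in [2].

**Lemma 3.** Let $U\ne\{0\}$ and $V$ be spaces of real functions on a finite set, with $1\in V$. Let $W$ be a nonzero subspace of $U$ minimizing $\kappa=\dim WV/\dim W$. Then $\dim WV^h\le\kappa^h\dim W$ for all $h\ge1$.

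Proof: We show that

$$\dim ZWV\le\kappa\dim ZW \tag{3.1}$$

whenever $Z$ is spanned by functions without zeros. This is clear for $Z=\{0\}$. Adjoin one such function $g$ to $Z$, and let $W'=\{f\in W\mid gf\in ZW\}$. Then $\dim ZW$ increases by $\dim W-\dim W'$. Since $gW'V\subset ZWV\cap gWV$, the left side of (3.1) increases by at most

$$\dim WV-\dim W'V\le\kappa(\dim W-\dim W').$$

This proves (3.1). Each $V^j$ contains the constants and is therefore spanned by functions without zeros. Apply (3.1) to $Z=V^0,\dots,V^{h-1}$. ||

**Definition.** Let $K$ be the affine dimension of the pairs $w_0,\dots,w_T\in R^{2n}$ of a run. The run is *rich* if $T\le2^p$, $K\ge p/2$, and

$$\dim\operatorname{span}\{v(w_t)-v(w_0)\mid 1\le t\le T\}\ \ge\ \frac{Kp}{100\log^2n}. \tag{3.2}$$

**Theorem 4.** Every proper run of $2^p$ moves has a segment of consecutive pairs that is rich.

Proof: Put $h=\lceil\log(n+1)\rceil$ and $\mu=\lfloor p/(10h)\rfloor$. Let $\Omega$ be an interval of at least $2^{p/2}$ times, initially the whole run.

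As long as $U$ contains a nonzero function supported on at most $2\cdot4^\mu$ of the remaining times, delete those times. Each deletion lowers $\dim U$, so at most $2(n+1)4^\mu$ times are deleted. Let $\Omega'$ be what remains.

Apply Lemma 3 on $\Omega'$ and take $0\ne f\in W$. Since the run is proper, $y$ takes more than $4^\mu$ values on the support of $f$. By Lemma 2,

$$\kappa^h(n+1)\ge\dim fV(\Omega')^h\ge(\mu/h)^h.$$

Hence $\kappa\ge\mu/(2h)$. If $\dim U(\Omega')\ge\frac12\dim U(\Omega)$, the minimality of $\kappa$ gives

$$\dim U(\Omega)V(\Omega)\ \ge\ \dim U(\Omega')V(\Omega')\ \ge\ \frac{\mu}{4h}\dim U(\Omega). \tag{3.3}$$

If (3.3) fails, replace $\Omega$ by the longest interval inside $\Omega'$. This at least halves $\dim U$ and divides $|\Omega|$ by at most $2^{2\mu+h+3}$. Proceed likewise with $U$ and $V$ interchanged, and repeat until both versions of (3.3) hold.

There are at most $2h$ replacements, and $2h(2\mu+h+3)\le p/2$. So $|\Omega|\ge2^{p/2}$ is maintained, and the final interval has $K\ge p/2$. On that interval, one of $\dim U$ and $\dim V$ is at least $K/2$. The left side of (3.2) equals $\dim UV-1$, which is at least $\mu K/(8h)-1$. This implies (3.2) for large $n$. ||

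## 4. An Upper Bound for Arbitrary Sets of 0-1 Vectors

Fix an ascent scheme, and put

$$\delta=\sigma2^{-p},\qquad \theta=\sigma2^{-2p},\qquad \varepsilon=\sigma2^{-4p},\qquad r=\lceil12n/p\rceil . \tag{4.1}$$

We shall show that, with high probability, every rich run has a gain greater than $\varepsilon$.

Divide $R^N$ into a grid of cubes of side $\delta$. Given a cube $Q$, a *contender* of a set $S$ of pairs is a pair that maximizes $\gamma'\cdot v(w)$ over $S$ for some $\gamma'\in Q$. Call $Q$ *regular* if

(a) every point of $Q$ is within $(n+1)\sigma$ of the mean of $\gamma$ in each component, and

(b) every set $S_j(w)$ has at most $(2n+1)^r$ contenders.

By (a), the density of $\gamma$ varies by a factor of at most $\exp(N(n+1)2^{-p})\le2$ on a regular cube. The proof of the next lemma extends the winner gap argument of [4].

**Lemma 5.** The cube containing $\gamma$ is regular with probability at least $1-2^{-2n}$.

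Proof: Condition (a) fails with probability at most $2Ne^{-n^2/2}$.

Fix $S=S_j(w)$. Under $\gamma$, every contender is within $N\delta$ of the maximum over $S$. By Sauer's lemma [17], a family of more than $\sum_{i<r}\binom{2n}{i}$ vectors in $\{0,1\}^{2n}$ shows all $2^r$ patterns on some set $J$ of $r$ components. So if (b) fails for $S$, there is a set $J$ on which every pattern extends to a pair within $N\delta$ of the maximum.

Fix $J$ and all coefficients except the linear ones indexed by $J$. Comparing the best extension of the zero pattern with that of each unit pattern confines each of these $r$ coefficients to a fixed interval of length $2N\delta$. Summing over $J$, the probability is at most $(2nN2^{-p})^r\le2^{-pr/2}\le2^{-6n}$. There are at most $(n+2)4^n$ sets $S$, and the lemma follows. ||

Now fix a regular cube $Q$ and a pair $w_0$. In the next two lemmas $\gamma$ is *uniform on $Q$*. We follow the run from $w_0$ while keeping a subspace $L$ of linear forms whose values are known, and a polytope $P$ of coefficient vectors consistent with what has been seen. The *width* of $z$ on $P$ is the length of the interval $\{z\cdot\gamma'\mid\gamma'\in P\}$.

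**Procedure OBS$(Q,w_0)$** (Observer)

Step 0. Put $P=Q$, $L=\{0\}$ and $t=0$.

Step 1. While some $z\in\{-1,0,1\}^N\setminus L$ has width at most $\theta$ on $P$, take the lexicographically first one and *measure* $z\cdot\gamma$. Adjoin $z$ to $L$, and intersect $P$ with $\{\gamma'\mid z\cdot\gamma'=z\cdot\gamma\}$.

Step 2. Stop if $t=2^p$, if $w_t$ has no successor, or if the next gain exceeds $\varepsilon$. Otherwise let $w_{t+1}$ be the successor, found in $S_j(w_t)$. Call the move *new* if $v(w_{t+1})-v(w_t)\notin L$.

Step 3. Add to $P$ the linear inequalities stating that the sets before $S_j(w_t)$ contain no improvement, that $w_{t+1}$ is best in $S_j(w_t)$, and that its gain lies in $[0,\varepsilon]$. Increase $t$ by one and go to Step 1.

Almost surely, $P$ has dimension $N-\dim L$, and up to a null subset it consists of the points producing the same observations as $\gamma$. Given the observations, therefore, $\gamma$ is uniform on $P$. Since $\varepsilon\le\theta$, each completion of Step 1 leaves all the differences $v(w_{t'})-v(w_0)$, $t'\le t$, in $L$.

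**Lemma 6.** The probability that OBS sees $r$ or more new moves is at most $2^{-6n}$.

Proof: Condition on the observations made before an execution of Step 2. For each $j$, let $F_j(\gamma)$ be the maximum of $z\cdot\gamma$ over those $z=v(w)-v(w_t)$, $w\in S_j(w_t)$, that lie outside $L$. A new move implies $0<F_j(\gamma)\le\varepsilon$ for some $j$.

All these $z$ have width greater than $\theta$ on $P$. By Lemma A.1 of the appendix, the conditional probability of a new move is at most $\eta=2(n+2)N^32^{-2p}$. Summing over the possible times of $r$ new moves gives at most $(2^p\eta)^r\le2^{-pr/2}\le2^{-6n}$. ||

A run with few new moves can be reproduced from a short record. Taking a union bound over records rather than over solutions is in the spirit of Moitra and O'Donnell [15].

**Lemma 7.** The probability that there is a rich run starting at $w_0$ with all gains at most $\varepsilon$ is at most $2^{-5n}$.

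Proof: By Lemma 6 we may restrict attention to runs with fewer than $r$ new moves. Fix the affine dimension $K$ of the rich run, so that $p/2\le K\le2n$.

The *record* of the run lists, for each new move, its time, the index $j$, which of the following cases occurs, and a position in lexicographic order.

1. If $w_{t+1}$ is in the affine hull of $w_0,\dots,w_t$, record its position among the at most $2^K$ pairs in that hull.
2. Otherwise record its position among the at most $(2n+1)^r$ contenders of $S_j(w_t)$.

The second case occurs at most $K$ times, and $2^p\le4^K$. Hence the number of possible records is at most

$$r\,\big(2(n+2)8^K\big)^r(2n+1)^{rK}\le n^{2rK}. \tag{4.2}$$

Fix a record. We replay OBS using only this record and the measurements of Step 1. At a listed time, read the move from the record. At any other time, compute the successor using only those candidates $w$ for which $v(w)-v(w_t)\in L$. Their gains are determined by the measurements. Stop if an instruction cannot be carried out or if $P$ becomes empty.

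When a move is not new, the restricted computation gives the true successor and the true index $j$. So with the true record, the replay agrees with OBS through the whole rich run and the following Step 1. By (3.2), it then makes at least

$$\rho=\lceil Kp/(100\log^2n)\rceil$$

measurements. Each result lies in the range of $z$ on the current $P$, an interval of length at most $\theta$.

For a fixed record, both $z$ and this interval are functions of the earlier measurements alone. By Lemma A.2, the probability that the first $\rho$ results all fall in their intervals is at most $(\theta\sqrt N/\delta)^\rho\le2^{-p\rho/2}$.

Multiply by (4.2), and use $r\le13n/p$ and $p^3\ge8000\,n\log^3n$. The logarithm of the product is at most

$$\frac{26Kn\log n}{p}-\frac{Kp^2}{200\log^2n}\ \le\ -\frac{14Kn\log n}{p}\ \le\ -7n\log n .$$

Summing over $K$ and adding $2^{-6n}$ proves the lemma. ||

**Theorem 8.** Let the coefficients be independent normal variables with means in $[-1,1]$ and standard deviation $0<\sigma\le1$. For any ascent scheme, with probability at least $1-2^{-n}$, every proper run has at most $\sigma^{-1}2^{6p}$ moves. In particular, for any fixed $X,Y\subset\{0,1\}^n$, the maximum over $y^0$ of the number of subproblems solved by AMC or SGO has expectation at most

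$$\sigma^{-1}2^{O(n^{1/3}\log n)} .$$

Proof: Combine Lemma 5 with Lemma 7, summed over the $4^n$ pairs $w_0$ and doubled to allow for the density on $Q$. Outside an event of probability $2^{-2n}+2\cdot4^n2^{-5n}\le2^{-n}$, the cube is regular and every rich run has a gain greater than $\varepsilon$.

By Theorem 4, any $2^p$ consecutive moves of a proper run then gain more than $\varepsilon$. By (a), two values of $\phi$ differ by at most $N(n+2)$. The number of moves is thus at most $2^p(N(n+2)/\varepsilon+1)\le\sigma^{-1}2^{6p}$.

A proper run never has more than $2^{n+1}$ pairs, so the exceptional event adds at most 2 to the expected length. Lemma 1 completes the proof. ||

Runs that use only pairs $(x,x)$ are automatically proper. Hence the same bound holds for steepest ascent of the perturbed quadratic function $\phi(x,x)$ over any fixed system of neighborhoods, whatever their size.

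## 5. Knapsack Problems with Long Runs

We first describe a counter. We then build two knapsacks whose unperturbed subproblems have ties exactly along the path of the counter. Finally we choose a starting point for which the noise breaks every tie in the forward direction.

The counter has registers $1,\dots,k$. Define sequences

$$\tau_k=(k),\qquad \tau_i=(i,\tau_{i+1},i,\tau_{i+1},i)\quad(i<k).$$

The sequence $\tau_1$ has $\ell=2^{k+1}-3$ terms. Consecutive terms differ by one, so the $t$-th term has the parity of $t$. For $0\le t\le\ell$, let $u_i(t)$ be the number of occurrences of $i$ among the first $t$ terms, multiplied by 3 when $i=k$.

During each copy of $\tau_i$, $i<k$, the point $(u_i,u_{i+1})$ moves along a translate of the staircase with corners $(0,0),(1,0),(1,3),(2,3),(2,6),(3,6)$. Put

$$E_0=\{0\},\qquad E_1=\{-2,-1,0,1\},\qquad E_2=\{-1,0,1,2\}.$$

The points visited are exactly the integer points $(u,u')$ such that $u$ is a value of $u_i$, $u'$ is divisible by 3 if $i+1=k$, and

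$$u'-2u\in E_{u\bmod3}. \tag{5.1}$$

At time $t$, register $i$ *shows the symbol* $(i,\,u_i(t)\bmod12)$. Let $A$ and $B$ be the sets of symbols ever shown by the odd and the even registers, respectively. Then $|A|+|B|\le D$, where $D=12k$. Symbols $(i,u)$ and $(i+1,u')$ *clash* if (5.1) fails modulo 12. No other symbols clash.

**Lemma 9.** (a) Let $0\le t<\ell$. In the registers having the parity of $t+1$, the symbols that clash with nothing shown at time $t$ are exactly those shown at time $t$ or $t+1$.

(b) There are numbers $e_{\alpha\beta}$, $\alpha\in A$, $\beta\in B$, with $|e_{\alpha\beta}|\le2^{k+2}$, whose sum over the symbols $\alpha,\beta$ shown at time $t$ equals $\sum_iu_i(t)$.

Proof: (a) Symbols shown together never clash, and registers of the other parity do not change between $t$ and $t+1$. So the stated symbols qualify.

Conversely, take a qualifying symbol of register $i$. If $i>1$, represent it by an integer $u$ such that $(u_{i-1}(t),u)$ satisfies (5.1). If $i=1$, take $u\in[0,3]$. In either case $u$ is a value of $u_i$, and $|u-u_i(t)|\le3$. If $i<k$, then $|u_{i+1}(t)-2u|\le8$, so the congruence modulo 12 implies that $(u,u_{i+1}(t))$ satisfies (5.1) exactly.

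Consider the time interval on which $u_i=u$ and, for each neighboring register, the time interval on which it keeps its value from time $t$. These intervals meet pairwise, so they have a common point. Thus $u_i$ takes the value $u$ within the largest interval $J\ni t$ on which its neighbors are constant.

If $u\ne u_i(t)$, then $u_i$ changes between two times $t'-1,t'$ of $J$. The terms of $\tau_1$ adjacent to the $t'$-th are neighbors of $i$, so $J=\{t'-1,t'\}$. Parity gives $t'=t+1$, whence $u=u_i(t+1)$.

(b) The number $\Delta_i=u_{i+1}-2u_i$ lies in $[-2,2]$, so it is determined by the symbols of registers $i$ and $i+1$. Also $u_1$ is determined by its symbol. Now use

$$\sum_iu_i=(2^k-1)u_1+\sum_{i<k}(2^{k-i}-1)\Delta_i ,$$

assigning the first term to the symbols of registers 1 and 2. ||

We turn to the knapsacks. Let $C\ge1$ be the constant of Lemma A.3, and put $s=\lceil16C^2\rceil D^2$ and $R=\lceil2\log D\rceil$. Take the largest $k$ with $D+10sRD\le n$. Then

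$$k=\Theta\big((n/\log n)^{1/3}\big). \tag{5.2}$$

Identify $A$ with $\{1,\dots,|A|\}$, and put

$$H=nD^2+1,\qquad q_\alpha=H^2+\alpha H+\alpha^2,\qquad \Lambda=2nH^2,\qquad M=3k\Lambda\le n^5 .$$

Each $\alpha\in A$ has a *head* item and a *pool* of $2sR$ items. Let $s'=2sR|A|$ be the total number of pool items. There are $2s'$ *switches*: one for each pool item, and $s'$ spare ones. The items are as follows.

| Knapsack | Item | Weight |
|---|---|---|
| $x$ | head of a symbol $\alpha\in A$ of register $i$ | $(k+i)\Lambda-sq_\alpha$ |
| $x$ | each item in the pool of $\alpha$ | $q_\alpha$ |
| $x$ | $(g,0)$ and $(g,1)$, for each switch $g$ | $3k\Lambda$ |
| $y$ | a symbol $\beta\in B$ of register $i$ | $k+i$ |
| $y$ | $(g,0)$ and $(g,1)$, for each switch $g$ | $3k$ |

The capacities are

$$a_0=\Lambda\Big(6ks'+\sum_{i\text{ odd}}(k+i)\Big),\qquad b_0=6ks'+\sum_{i\text{ even}}(k+i).$$

Pad each side to $n$ items with items that exceed its capacity by one and have mean coefficients zero. These will be ignored. All weights are at most $n^6$.

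An $x$-item and a $y$-item are *in conflict* in three cases:

1. they are $(g,0)$ and $(g,1)$ for the same switch, in either order;
2. they are a pool item and the item $(g,0)$ of its own switch;
3. they are the head or a pool item of $\alpha$, and a symbol $\beta$ that clashes with $\alpha$.

The unperturbed objective is

$$\bar\phi(x,y)=\frac{a\cdot x+b\cdot y}{M}-(\text{number of conflicts between }x\text{ and }y). \tag{5.3}$$

It is of the form required in BK, with coefficients in $[-1,1]$.

A *setting* assigns $\omega_g\in\{0,1\}$ to every switch, in such a way that exactly $s$ switches of each pool receive 1. These $s$ pool items and the head form the *bundle* of $\alpha$, which has weight $(k+i)\Lambda$. Given a setting, let $x(t)$ consist of the items $(g,\omega_g)$ and the bundles of the symbols of $A$ shown at time $t$. Let $y(t)$ consist of the items $(g,\omega_g)$ and the symbols of $B$ shown at time $t$. These solutions fill both knapsacks exactly and have no conflict.

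**Lemma 10.** Fix a setting and $0\le t<\ell$. If $t$ is even, the maximizers of $\bar\phi(\cdot,y(t))$ over $X_0$ are $x(t)$ and $x(t+1)$. If $t$ is odd, the maximizers of $\bar\phi(x(t),\cdot)$ over $Y_0$ are $y(t)$ and $y(t+1)$. Every other feasible solution is worse by at least $1/M$.

Proof: A conflict or an unfilled knapsack costs at least $1/M$. It suffices to find all exact fillings without conflict. Let $i$ be the register that changes between $t$ and $t+1$.

Let $t$ be even. By Lemma 9(a), the items having no conflict with $y(t)$ are those of $x(t)\cup x(t+1)$. An exact filling omits a subset of them of weight $(k+i)\Lambda$. No switch item is light enough to be omitted.

The total weight of all pools is less than $\Lambda$, and so is $s\sum_\alpha q_\alpha$. Therefore the numbers $k+i'$ belonging to the registers $i'$ of the omitted heads add up to $k+i$. Since two such numbers add up to more than $2k$, exactly one head is omitted, and its symbol $\alpha$ belongs to register $i$.

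Let the omitted pool items belong to $\alpha_1,\dots,\alpha_m$. Then $\sum_lq_{\alpha_l}=sq_\alpha$, and comparison of digits in base $H$ gives

$$m=s,\qquad\sum_l\alpha_l=s\alpha,\qquad\sum_l\alpha_l^2=s\alpha^2 .$$

As in Behrend's construction [3], this forces $\sum_l(\alpha_l-\alpha)^2=0$. Thus the omitted set is one of the two available bundles of register $i$.

For odd $t$, one must omit weight $k+i$ from $y(t)\cup y(t+1)$. This can only be one of the two available symbols of register $i$. ||

Write $\phi=\bar\phi+\sigma\xi$, where $\xi$ has independent standard normal coefficients $\xi_i,\xi'_j,\xi_{ij}$.

**Lemma 11.** With probability $1-o(1)$ there is a setting for which $\xi(x(t),y(t))$ is strictly increasing in $t$.

Proof: Up to a term independent of $t$, this value is

$$\sum_{\alpha,\beta}\Xi_{\alpha\beta}+\sum_\alpha\Xi_\alpha+\sum_\beta\Xi'_\beta , \tag{5.4}$$

summed over the symbols shown at time $t$. Here, with $i$ running over the bundle of $\alpha$,

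$$\Xi_{\alpha\beta}=\sum_i\xi_{i\beta},\qquad \Xi_\alpha=\sum_i\Big(\xi_i+\sum_g\xi_{i,(g,\omega_g)}\Big),\qquad \Xi'_\beta=\xi'_\beta+\sum_g\xi_{(g,\omega_g),\beta}.$$

We first choose the bundles so that

$$|\Xi_{\alpha\beta}-2^{-k-2}e_{\alpha\beta}|\le2^{-D}\quad\text{for all }\alpha,\beta. \tag{5.5}$$

By Markov's inequality, the vectors $(\xi_{i\beta})_{\beta\in B}$ of all heads $i$ have norm at most $3\sqrt{sD}$, except with probability $D/(9s)$. Condition on these vectors. For each $\alpha$, the sum that its $s$ pool items must approximate then has norm at most $4\sqrt{sD}$.

Divide the pool into $R$ groups, each consisting of $s$ couples. By Lemma A.3, with probability at least $1/2$ a given group yields a suitable bundle, using one item from each couple. The groups are independent. So all bundles can be chosen, except with probability $D2^{-R}\le1/D$. This fixes the switches of the pools.

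The coefficients occurring in $\Xi_\alpha$ and $\Xi'_\beta$ have not yet been examined. Consider the vector with components $\Xi_\alpha/\sqrt{s+1}$ and $\Xi'_\beta$. Each of the $s'$ spare switches contributes to it one of two independent standard normal vectors. The remainder is independent of these and has independent normal components of variance $s'+1$. By Chebyshev's inequality its norm is at most $4\sqrt{s'D}$, except with probability $1/D$.

Since $D/\sqrt{s'}\to0$, Lemma A.3 shows that with probability $1-o(1)$ the spare switches can be set so that every component has absolute value at most $2^{-D}$.

By (5.5) and Lemma 9(b), the sum (5.4) now differs from $2^{-k-2}\sum_iu_i(t)$ by at most

$$(k^2+k\sqrt{s+1})\,2^{-D}<2^{-k-4}.$$

Since $\sum_iu_i(t)$ rises by at least 1 at each time, the lemma follows. ||

**Theorem 12.** For every sufficiently large $n$ there is a problem BK, with weights at most $n^6$ and mean coefficients in $[-1,1]$, that has the following property. For each $0<\sigma\le n^{-8}$, with probability $1-o(1)$ over the perturbation, there is a starting point $y^0\in Y_0$ from which AMC, and hence SGO, takes

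$$2^{\Omega((n/\log n)^{1/3})}$$

iterations.

Proof: Take the problem constructed above. By Markov's inequality, the absolute values of the coefficients of $\sigma\xi$ add up to less than $1/M$, except with probability $NM\sigma\le2/n$. In that case each subproblem in Lemma 10 has its perturbed optimum at one of the two stated solutions. With the setting of Lemma 11, the later of the two is better.

Starting from $y^0=y(0)$, the $j$-th iteration of AMC therefore ends at $(x(2j),y(2j))$ whenever $2j<\ell$. There are at least $2^k-2$ iterations, and (5.2) applies. ||

**Theorem 13.** The lower bound of Theorem 12, for the same $\sigma$ and with the same probability, also holds for mountain climbing on a continuous bilinear program over two polytopes in $R^n$. Each polytope has 0-1 vertices and is given by $O(n)$ linear constraints.

Proof: Keep the objective, and let all variables be nonnegative, with the padding variables zero. On each side, require the two variables of each switch to add up to 1. Require the same of the heads of each odd register and of the symbols of each even register. Finally, require each pool variable to be at most its head variable, and each pool to add up to $s$ times its head variable.

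Within one odd register, a feasible point is a convex combination of points in which one head equals 1 and its pool lies in $\{z\mid 0\le z\le1,\ \sum z_l=s\}$. This last polytope has 0-1 vertices, so both product polytopes have 0-1 vertices. Those vertices belong to $X_0$ and $Y_0$ and include all $x(t)$ and $y(t)$. The run of Theorem 12 is therefore unchanged. ||

We close with three remarks. First, Theorem 8 does need the perturbation. Omit the pools and switches, taking $s=0$, and add to (5.3) a sufficiently small positive multiple of $\sum e_{\alpha\beta}x_\alpha y_\beta$. This gives an unperturbed problem with $O(k)$ variables on which AMC takes at least $2^k-2$ iterations.

Second, the starting point in Theorem 12 depends on the noise. Whether AMC on BK is smoothed polynomial from a starting point chosen independently of the noise, such as the random ones recommended in [13], is not decided here.

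Third, Theorem 8 counts subproblems over sets fixed in advance. It does not cover the later passes of the cutting plane algorithm, in which the cuts make $X$ depend on the coefficients.

## Appendix

### A-1. Two Volume Estimates

**Lemma A.1.** Let $\gamma$ be uniform on a convex body $P$ of dimension $d\ge1$. Let $F$ be the maximum of finitely many affine functions, each having a range of length at least $\theta$ on $P$. Then

$$\Pr\{0<F(\gamma)\le\varepsilon\}\le2d^3\varepsilon/\theta .$$

Proof: Let $P'=\{\gamma'\in P\mid F(\gamma')\le\varepsilon\}$ have probability $\beta$, which we may assume positive. Let $f$ be one of the affine functions. The cones joining a level section of $f$ to a minimizer and a maximizer of $f$ lie in $P$. Comparing volumes shows that the density of $f(\gamma)$ is at most $d/\theta$. Hence the range of $f$ on $P'$ has length at least $\beta\theta/d$.

The centroid of a $d$-dimensional convex body is at least $1/(d+1)$ of the corresponding width away from each supporting hyperplane [6]. So the centroid $g$ of $P'$ satisfies

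$$F(g)\le\varepsilon-\Delta,\qquad \Delta=\frac{\beta\theta}{d(d+1)} .$$

If $\Delta\le\varepsilon$, then $\beta\le d(d+1)\varepsilon/\theta$ and we are done. Otherwise put $\lambda=\varepsilon/\Delta$. By convexity, $F\le0$ on $\lambda g+(1-\lambda)P'$. The required probability is thus at most

$$\beta\big(1-(1-\lambda)^d\big)\le\beta d\lambda=d^2(d+1)\varepsilon/\theta .\qquad ||$$

**Lemma A.2.** Let $\gamma$ be uniform on a cube of side $\delta$ in $R^N$. A procedure chooses, one at a time, linearly independent integer vectors $z_i$ and intervals $I_i$ of length at most $\theta$. Each choice, including the decision to stop, is a measurable function of $z_1\cdot\gamma,\dots,z_{i-1}\cdot\gamma$. The probability that it makes at least $\rho$ choices and that $z_i\cdot\gamma\in I_i$ for all $i\le\rho$ is at most $(\theta\sqrt N/\delta)^\rho$.

Proof: The squared volume of a flat set is the sum of the squared volumes of its coordinate projections of the same dimension. So a section of the cube of codimension $\rho$ has volume at most $S=N^{\rho/2}\delta^{N-\rho}$.

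Let $h_i$ be the distance from $z_i$ to the span of its predecessors, and put $G_i=h_1\cdots h_i$, with $G_0=1$. Then $G_i^2$ is a nonzero Gram determinant of integer vectors, so $G_i\ge1$.

Fix the first $i$ measured values. We claim that the successful points in the corresponding section have $(N-i)$-dimensional volume at most $G_i\theta^{\rho-i}S$. This holds for $i=\rho$. To pass from $i$ to $i-1$, integrate over the value of $z_i\cdot\gamma$ in $I_i$, which multiplies the bound by at most $\theta/h_i$. At $i=0$ the volume is at most $\theta^\rho S$. Divide by $\delta^N$. ||

### A-2. Sums of Normal Vectors

The following second moment calculation is of the kind used for number partitioning in [11] and for vector balancing in [20].

**Lemma A.3.** There is an absolute constant $C\ge1$ with the following property. Let $\zeta_{l,0},\zeta_{l,1}$, $l=1,\dots,s$, be independent standard normal vectors of a common dimension at most $d$. Let $u$ be fixed, with $\|u\|\le4\sqrt{sd}$. Except with probability $1/d+Cd/\sqrt s$, there is $\omega\in\{0,1\}^s$ such that

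$$\Big\|\sum_l\zeta_{l,\omega_l}-u\Big\|_\infty\le2^{-d}.$$

Proof: By adding dummy components we may take the dimension to be $d$. We may also assume $s\ge C^2d^2$, with $C$ large, since otherwise there is nothing to prove. Write

$$\sum_l\zeta_{l,\omega_l}=\sqrt{s/2}\,(Z+Z_\omega),$$

$$Z=\sum_l\frac{\zeta_{l,0}+\zeta_{l,1}}{\sqrt{2s}},\qquad Z_\omega=\sum_l(-1)^{\omega_l}\frac{\zeta_{l,0}-\zeta_{l,1}}{\sqrt{2s}} .$$

These vectors are standard normal, and $Z$ is independent of the family $(Z_\omega)$. By Chebyshev's inequality, $\|Z\|^2\le4d$ except with probability $1/d$. Fix such a $Z$. We need some $Z_\omega$ to fall in a certain cube $\mathcal B$ of side $2^{1-d}\sqrt{2/s}$, all of whose points satisfy $\|z\|^2\le64d$.

Let $\nu$ be the number of such $\omega$. Then $E\nu^2/(E\nu)^2$ is the average, over independent uniform $\omega,\omega'$, of

$$\frac{\Pr\{Z_\omega\in\mathcal B,\ Z_{\omega'}\in\mathcal B\}}{\Pr\{Z_\omega\in\mathcal B\}^2}. \tag{A.1}$$

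The correlation $\varrho$ of $Z_\omega$ and $Z_{\omega'}$ is the mean of $s$ independent signs. For $|\varrho|<1$, the joint density at $(z,z')\in\mathcal B\times\mathcal B$, divided by the product of the marginal densities, is

$$(1-\varrho^2)^{-d/2}\exp\frac{2\varrho\,z\cdot z'-\varrho^2(\|z\|^2+\|z'\|^2)}{2(1-\varrho^2)}\ \le\ (1-\varrho^2)^{-d/2}e^{64d|\varrho|}.$$

For $|\varrho|\le1/2$, the ratio (A.1) is therefore at most $e^{\lambda|\varrho|}$, where $\lambda=65d$. By the Cauchy–Schwarz inequality,

$$Ee^{\lambda|\varrho|}\le1+\lambda E\big(|\varrho|e^{\lambda|\varrho|}\big)\le1+\lambda\sqrt{2/s}\;e^{\lambda^2/s}=1+O(d/\sqrt s).$$

For $|\varrho|>1/2$, the ratio is at most $2^{d^2}s^{d/2}e^{64d}$. When $|\varrho|<1$ this follows from $1-\varrho^2\ge1/s$. When $|\varrho|=1$ it follows from $\Pr\{Z_\omega\in\mathcal B\}\ge(2^{-d}/\sqrt s)^de^{-32d}$. By Hoeffding's inequality, $|\varrho|>1/2$ has probability at most $2e^{-s/8}$. For large $C$, this case contributes at most $2e^{-s/16}$ to the average.

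Hence $\Pr\{\nu>0\}\ge(E\nu)^2/E\nu^2\ge1-O(d/\sqrt s)$, with an implied constant independent of $C$. ||

---

**KEY WORDS**

bilinear programming, knapsack problem, mountain climbing, local search, smoothed analysis

**ABSTRACT**

We study alternate mountain climbing for bilinear problems with $n$ binary variables in each block. Every objective coefficient has its mean in $[-1,1]$ and independent normal noise of standard deviation $\sigma\le1$, and the starting point is the worst one for the perturbed instance. For arbitrary fixed feasible sets, the expected number of iterations is at most $\sigma^{-1}2^{O(n^{1/3}\log n)}$.

Conversely, for $\sigma\le n^{-8}$ there are bilinear knapsack problems with polynomially bounded weights on which, with probability $1-o(1)$, some starting point requires $2^{\Omega((n/\log n)^{1/3})}$ iterations. The same lower bound holds for continuous bilinear programs. For $\sigma=n^{-c}$ with fixed $c\ge8$, the smoothed number of iterations on bilinear knapsack problems is therefore $2^{n^{1/3+o(1)}}$.
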